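# CHARACTERISTIC FUNCTIONS OF CHEBYSHEV CONES WITH SIGN AND INTEGRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a continuous weak Chebyshev system on an interval, we consider generalized polynomials that are nonnegative on one compact set, are nonpositive on another, and obey a bound on a weighted integral of their negative part. If the sign constraints are strictly feasible, the Laplace transform of the associated moment set is an exponential factor times one bordered Pfaffian. This gives the characteristic function of the sign-constrained cone as a Pfaffian, and that of the cone with the integral constraint as a one-dimensional integral of Pfaffians. The latter class includes epigraphs of weighted $L^1$-norms. Faybusovich's formulas are the special case of nonnegativity on the whole interval. For extended Chebyshev systems whose constraints accumulate at the left endpoint, the resulting self-concordant barriers have the smallest possible parameter.

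**Key words.** self-concordant barriers, characteristic functions of convex cones, weak Chebyshev systems, Markov moment problem, Pfaffians

**AMS subject classifications.** 90C51, 90C34, 44A60

## 1. Introduction

An interior-point method [14] needs a self-concordant barrier for its feasible set. Let $Q\subset\mathbf R^d$ be a closed convex pointed cone with nonempty interior, and let $Q^*$ be its dual. The characteristic function of $Q$ is

$$F_Q(x)=\int_{Q^*}e^{-\langle c,x\rangle}\,dc,\qquad x\in\operatorname{int}Q.\tag{1.1}$$

Up to an additive constant, $\ln F_Q$ is the universal barrier of $Q$ [9]. It is a logarithmically homogeneous self-concordant barrier with parameter $d$ [3, §2.1]. The obstacle to using it is the $d$-fold integral in (1.1).

Faybusovich [5, 6] reduced this integral to a Pfaffian for the cone of nonnegative polynomials in a continuously differentiable Chebyshev system on an interval or a circle. Faybusovich and Gekhtman [7] treated weak Chebyshev systems on finite sets and obtained the interval formula as a limit. A parallel line of work computes the volume of the convex hull of a convex curve [16, 10]. Its recent form, due to Améndola, Lee and Meroni [1], covers Lipschitz limits of convex curves. All the cones in these works are defined by constraints of one kind, $p(t)\ge0$.

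In this paper we treat the cones defined by

$$p\ge0\ \text{ on }H_+,\qquad p\le0\ \text{ on }H_-,\qquad \int_a^b\max\{-p(t),0\}\,w(t)\,dt\le s.\tag{1.2}$$

Here $p$ lies in the span of a continuous weak Chebyshev system of order $n$, the sets $H_\pm$ are compact, and $w\ge0$ is integrable. The sign constraints are assumed to be strictly feasible.

Our main result, Theorem 2, evaluates the Laplace transform of the corresponding moment set. The curve $u/p$ of [5] is replaced by a curve $y$ that equals $u/p$ on $H_+\cup H_-$ and solves a linear differential equation elsewhere. The answer involves the matrix of signed areas of $y$, bordered by certain jumps of $y$. Theorem 3 deduces the characteristic functions; when $w\neq0$, one scalar integration remains.

Theorems 4–6 of [5] are the case $H_+=[a,b]$, $H_-=\emptyset$, $w=0$. Either a second sign or an integral constraint can produce a cone that is not linearly isomorphic to any cone of the earlier type (Section 2). Theorem 4 shows that the barrier parameters are optimal for extended Chebyshev systems when the constraints accumulate at $a$.

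We use several known ideas. The decomposition in Theorem 1 is a discrete form of Markov's principal representations [11]. For bounded segments it is the standard extreme tiling of a cyclic zonotope [17]. Passing to the limit from finite sets follows [7]. Pfaffian evaluation of ordered integrals goes back to de Bruijn [2]. When $H_\pm=\emptyset$, our matrix has a kernel of the type used by Forrester and Rains [8, (3.10)] to interpolate between orthogonal and symplectic random matrix ensembles.

## 2. Chebyshev systems

Throughout, $N=n+1$ and $u=(u_0,\dots,u_n)^T$. We identify a generalized polynomial with its vector of coefficients, so that $p(t)=\langle p,u(t)\rangle$. We write $p_-=\max\{-p,0\}$.

**DEFINITION 1.** *Linearly independent continuous functions $u_0,\dots,u_n$ on $[a,b]$ form a weak Chebyshev system (WT-system) if*

$$\det(u(t_0),\dots,u(t_n))\ge0\qquad\text{whenever }t_0<\dots<t_n.$$

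*It is a T-system if these determinants are positive. It is an extended system (ET-system) if, in addition, $u\in C^n$ and every nonzero polynomial has at most $n$ zeros in $[a,b]$, counted with multiplicity.*

After changing the sign of one function if necessary, every system on an interval or circle considered in [5] is a WT-system.

Fix a WT-system, disjoint compact sets $H_+,H_-\subset[a,b]$ (possibly empty), and an integrable function $w\ge0$. Put $H=H_+\cup H_-$. We always assume that

$$\Omega=\{p:\ p>0\text{ on }H_+,\ p<0\text{ on }H_-\}$$

is nonempty. Define

$$K=\{p:\ p\ge0\text{ on }H_+,\ p\le0\text{ on }H_-\},\qquad C=\Big\{(p,s):\ p\in K,\ \int_a^b p_-w\le s\Big\}.$$

Then $\operatorname{int}K=\Omega$. The *moment set* of these data is

$$Z=\Big\{\int_a^b\theta\,u\,w\,dt:\ \theta\text{ measurable},\ 0\le\theta\le1\Big\}+\operatorname{cone}\big(u(H_+)\cup-u(H_-)\big).\tag{2.1}$$

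Here "cone" denotes the generated convex cone, with $\operatorname{cone}\emptyset=\{0\}$. The first summand is compact and convex. The infimum of $\langle c,p\rangle$ over $c\in Z$ is $-\int p_-w$ for $p\in K$, and is $-\infty$ otherwise. Hence

$$C=\{(p,s):\ \langle c,p\rangle+s\ge0\text{ for all }c\in Z\}.\tag{2.2}$$

**EXAMPLE 1.** If $H_-=\emptyset$ and $w=0$, then $K$ is a cone of nonnegative polynomials, as in [5, 7].

**EXAMPLE 2.** Let $u_i=t^i$ and $w=0$. Let $H$ consist of $n+1$ disjoint closed intervals of positive length, assigned alternately to $H_+$ and $H_-$. Up to one overall sign, the nonzero elements of $K$ are the polynomials with one root in each of the $n$ closed gaps.

**EXAMPLE 3.** Let $H=\emptyset$ and $w>0$. Then $Z$ is the moment body of Markov's problem [11], in which the density is bounded above by $w$. Since $|p|=2p_-+p$, the cone $C$ is linearly isomorphic to $\{(p,s):\int|p|w\le s\}$.

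For $n\ge4$, the cone $K$ of Example 2 and the cone $C$ of Example 3 are not linearly isomorphic to any cone of Example 1. To see this, recall that a T-system of order at least $4$ has a nonzero nonnegative polynomial vanishing at any two given points [10, Ch. I, §5]. The same holds for WT-systems, which are uniform limits of T-systems by Gaussian smoothing. So in Example 1 the sum of two extreme vectors of the dual cone always lies on its boundary.

In Example 2 this fails for the two ends of a gap: each defines a facet of $K$, and no nonzero element of $K$ vanishes at both. In Example 3 it fails because $C^*$ is a cone over a centrally symmetric body.

We now turn to finite lists $v_1,\dots,v_m\in\mathbf R^N$. For $S=\{j_1<\dots<j_N\}$ write $\det v_S=\det(v_{j_1},\dots,v_{j_N})$. Call the list *nonnegative* if all $\det v_S\ge0$. Call it *positive* if $m\ge N$ and all $\det v_S>0$. The following facts are classical; we include the short proofs.

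**LEMMA 1.**

(a) *A nonnegative list that spans $\mathbf R^N$ is a limit of positive lists.*

(b) *Any $N+1$ vectors of a positive list satisfy a linear relation with nonzero coefficients of alternating signs. The coefficients of every nontrivial relation in a positive list change sign at least $N$ times.*

(c) *A polynomial in a WT-system changes sign at most $n$ times.*

*Proof.* (a) For $0<\delta<1$, all minors of the matrix $(\delta^{(j-l)^2})$ are positive, since they are positive multiples of generalized Vandermonde determinants. By the Cauchy–Binet formula, the vectors $\sum_l\delta^{(j-l)^2}v_l$ form a positive list. Let $\delta\to0$.

(b) The first assertion is Cramer's rule. Suppose that $\sum x_jv_j=0$, where $x\neq0$ has fewer than $N$ sign changes. Any $N$ vectors of the list are independent, so the support of $x$ has more than $N$ elements. Split it into $N$ consecutive nonempty blocks, on each of which $x$ has one sign. The $N$ block sums $\sum|x_j|v_j$ are linearly dependent. Their determinant is positive by multilinearity, a contradiction.

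(c) Suppose that $p$ takes nonzero values of alternating signs at $N+1$ points. Add points until the vectors $u(t)$ span $\mathbf R^N$. By (a), perturb these vectors to a positive list while keeping the $N+1$ signs of $\langle p,v_j\rangle$. Pairing $p$ with the alternating relation in (b) gives a contradiction. ∎

Attach to each $v_j$ an interval $I_j$ with endpoints $\alpha_j<\beta_j$, equal to $[0,1]$, $[0,\infty)$ or $(-\infty,0]$. Fix $p\in\mathbf R^N$, put $p_j=\langle p,v_j\rangle$, and assume that

$$p_j>0\ \text{ if }I_j=[0,\infty),\qquad p_j<0\ \text{ if }I_j=(-\infty,0].\tag{2.3}$$

Let $X=\prod I_j$ and $Tx=\sum x_jv_j$.

For an $N$-element set $S$, call $j\notin S$ *even* or *odd* according to the parity of the number of elements of $S$ smaller than $j$. Let $X_S$ consist of the $x\in X$ with $x_j=\alpha_j$ for even $j$ and $x_j=\beta_j$ for odd $j$. This set is empty if one of the prescribed values is infinite.

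**THEOREM 1.** *For a positive list satisfying (2.3), the sets $TX_S$ cover $TX$ up to a null set, and their pairwise intersections are null sets.*

*Proof.* On a fibre $\{x\in X:Tx=c\}$ we have $\sum x_jp_j=\langle c,p\rangle$. By (2.3), the fibre is compact. So every nonempty fibre has a lexicographically least point $x$.

Let $j_1$ be the first index with $x_j>\alpha_j$. Let $j_2$ be the first later index with $x_j<\beta_j$, and continue alternately. This process cannot produce $N+1$ indices. Otherwise we could add to $x$ a small multiple of the relation in Lemma 1(b), with signs $-,+,-,\dots$, and obtain a lexicographically smaller point of the fibre. If the process produces exactly $N$ indices, they form a set $S$ with $x\in X_S$. If it produces fewer, $x$ lies on a face of $X$ of dimension less than $N$. This proves the covering assertion.

Now let $x\in X_S$, and let $x'\ne x$ lie in the same fibre. The vector $x'-x$ is nonnegative at even indices and nonpositive at odd ones. Attach each index of $S$ to the preceding or the following run of indices, according to the sign of $x'-x$ there. We obtain $N+1$ consecutive, possibly empty, blocks on which $x'-x$ has the weak signs $+,-,+,\dots$. By Lemma 1(b), every block contains a nonzero entry. Thus the first nonzero entry is positive, and $x$ is the least point of its fibre.

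It follows that $T$ is injective on $\bigcup X_S$. For $S\ne S'$, therefore, $TX_S\cap TX_{S'}=T(X_S\cap X_{S'})$, and this set has dimension less than $N$. ∎

## 3. Calculation of characteristic functions

Our aim is to calculate

$$L(p)=\int_Ze^{-\langle c,p\rangle}\,dc,\qquad p\in\Omega.\tag{3.1}$$

We first do this for finite lists and then pass to the limit with the following lemma.

**LEMMA 2.** *Let $A_l\to A$ be nonempty compact convex sets and $G_l\to G$ compact sets, converging in the Hausdorff metric. We allow $G_l=G=\emptyset$. Suppose that $\langle g,p\rangle>0$ on $G$. Then $Y=A+\operatorname{cone}G$ is closed. The integral of $e^{-\langle c,p\rangle}$ over $Y$ is finite, and it is the limit of the integrals over $Y_l=A_l+\operatorname{cone}G_l$.*

*Proof.* For large $l$, the sets $\operatorname{conv}G_l$ are uniformly bounded, and $\langle g,p\rangle$ has a uniform positive lower bound on them. Hence there are $\delta>0$ and $M$ such that $\langle c,p\rangle\ge\delta|c|-M$ on $Y$ and on these $Y_l$.

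Write a point of $Y_l$ as $a_l+\lambda_lg_l$, with $a_l\in A_l$ and $g_l\in\operatorname{conv}G_l$. Along a bounded sequence of such points the $\lambda_l$ are bounded, so all limit points belong to $Y$. The same argument shows that $Y$ is closed. Conversely, every point of $Y$ is a limit of points of $Y_l$. An interior point of $Y$ is interior to a simplex with vertices in $Y$, so it belongs to $Y_l$ for large $l$.

The indicator functions therefore converge outside the null set $\partial Y$, and dominated convergence applies. ∎

We work in the exterior algebra of $\mathbf R^N$, with standard basis $e_0,\dots,e_n$. Let $[\,\cdot\,]$ denote the coefficient of $e_0\wedge\dots\wedge e_n$. Identify a skew-symmetric matrix $B=(b_{ij})$ with the two-form $\sum_{i<j}b_{ij}e_i\wedge e_j$, so that $\operatorname{Pf}B=[e^B]$ for even $N$. For $N+r$ even, put

$$\operatorname{Pf}(B;d_1,\dots,d_r)=\operatorname{Pf}\begin{pmatrix}B&D\\-D^T&0\end{pmatrix},\qquad D=(d_1,\dots,d_r).$$

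The two-form of the larger matrix is $B+\sum d_i\wedge f_i$, where the $f_i$ are the additional basis vectors. Expanding its exponential and moving the $f_i$ to the right gives

$$\operatorname{Pf}(B;d_1,\dots,d_r)=(-1)^{r(r-1)/2}\,[e^B\wedge d_1\wedge\dots\wedge d_r].\tag{3.2}$$

Let $\phi(x)=(1-e^{-x})/x$, with $\phi(0)=1$. For a list with intervals satisfying (2.3), start from $\epsilon_0=1$, $y_0=0$ and define

$$\begin{aligned}
&\epsilon_j=\epsilon_{j-1},&&y_j=e^{-\epsilon_jp_j}y_{j-1}+\epsilon_j\phi(\epsilon_jp_j)v_j&&\text{if }I_j=[0,1],\\
&\epsilon_j=\pm1,&&y_j=v_j/p_j&&\text{if }I_j=\pm[0,\infty).
\end{aligned}\tag{3.3}$$

**PROPOSITION 1.** *Let $v_1,\dots,v_m$ be a nonnegative list satisfying (2.3). Let $j(1)<\dots<j(k)$ be the indices with $\epsilon_j\ne\epsilon_{j-1}$. Put*

$$B=\sum_{j=1}^m y_{j-1}\wedge y_j,\qquad d_i=y_{j(i)-1}-y_{j(i)}\quad(1\le i\le k),\qquad d_{k+1}=y_m.$$

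*Let $\gamma$ be the sum of the $p_j$ with $I_j=[0,1]$ and $\epsilon_j=-1$. Choose $r\in\{k,k+1\}$ with $N+r$ even. Then*

$$\int_{TX}e^{-\langle c,p\rangle}\,dc=e^{-\gamma}\operatorname{Pf}(B;d_1,\dots,d_r).$$

*Proof.* Put $E_j=e^{-\alpha_jp_j}$, $O_j=e^{-\beta_jp_j}$ and $W_j=\int_{I_j}e^{-xp_j}dx$. Explicitly:

| $I_j$ | $E_j$ | $O_j$ | $W_j$ |
|---|---|---|---|
| $[0,1]$ | $1$ | $e^{-p_j}$ | $\phi(p_j)$ |
| $[0,\infty)$ | $1$ | $0$ | $1/p_j$ |
| $(-\infty,0]$ | $0$ | $1$ | $-1/p_j$ |

For a positive list, Theorem 1 and a linear change of variables on each $TX_S$ give

$$\int_{TX}e^{-\langle c,p\rangle}dc=\sum_{|S|=N}\det v_S\prod_{j\in S}W_j\prod_{j\notin S,\ j\text{ even}}E_j\prod_{j\notin S,\ j\text{ odd}}O_j.\tag{3.4}$$

The terms with $X_S=\emptyset$ vanish, as they should. By Lemmas 1(a) and 2, formula (3.4) extends to nonnegative lists that span $\mathbf R^N$. For lists that do not span, both sides are zero.

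Introduce matrices with entries in the exterior algebra,

$$M_j=\begin{pmatrix}E_j&W_jv_j\\W_jv_j&O_j\end{pmatrix}.$$

When their product is expanded, the row and column indices record the parity of the number of vectors chosen so far. Hence the right side of (3.4) equals

$$\big[(1,0)\,M_1\cdots M_m\,(1,1)^T\big].\tag{3.5}$$

Define the row $R_j=(1,y_j)$ if $\epsilon_j=1$, and $R_j=(-y_j,1)$ if $\epsilon_j=-1$. Thus $R_0=(1,0)$. We compute $R_{j-1}M_j$, writing $y=y_{j-1}$ and $y'=y_j$. There are four cases.

If $\epsilon_{j-1}=\epsilon_j=1$, then $E_j=1$ and $y'=O_jy+W_jv_j$. Therefore

$$(1,y)M_j=(1+y\wedge y',\ y')=e^{y\wedge y'}\wedge R_j.$$

If $\epsilon_{j-1}=\epsilon_j=-1$, then $O_jy'=E_jy-W_jv_j$. Therefore

$$(-y,1)M_j=O_j\,(-y',\ 1+y\wedge y')=O_j\,e^{y\wedge y'}\wedge R_j.$$

If $\epsilon_{j-1}=1$ and $\epsilon_j=-1$, then $E_j=0$, $O_j=1$ and $W_jv_j=-y'$. Therefore

$$(1,y)M_j=(-y\wedge y',\ y-y')=(y-y')\wedge R_j.$$

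If $\epsilon_{j-1}=-1$ and $\epsilon_j=1$, then $E_j=1$, $O_j=0$ and $W_jv_j=y'$. Therefore

$$(-y,1)M_j=(y'-y,\ -y\wedge y')=(y'-y)\wedge R_j.$$

In the last two cases we may insert the factor $e^{y\wedge y'}$, because $(y-y')\wedge y\wedge y'=0$. The vector factor produced at the index $j(i)$ is $(-1)^{i-1}d_i$. The scalar factors $O_j$ from the second case multiply to $e^{-\gamma}$. Finally, $R_m(1,1)^T=1+(-1)^kd_{k+1}$.

Two-forms commute with all elements of the algebra, so (3.5) equals

$$e^{-\gamma}(-1)^{k(k-1)/2}\big[e^B\wedge d_1\wedge\dots\wedge d_k\wedge(1+(-1)^kd_{k+1})\big].$$

Only one of the two terms in the last factor has the right parity to contribute. The assertion follows from (3.2). ∎

We return to the data $H_\pm,w$ and fix $p\in\Omega$. Let $h(t)$ be the largest point of $H\cup\{a\}$ not exceeding $t$. Put $\epsilon(t)=-1$ if $h(t)\in H_-$, and $\epsilon(t)=1$ otherwise. Set $\epsilon(a-)=1$.

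Both $h$ and $\epsilon$ are right-continuous. The points where $\epsilon(t)\ne\epsilon(t-)$ belong alternately to $H_-$ and $H_+$. These sets are disjoint and compact, so there are finitely many such points, say $z_1<\dots<z_k$.

Define $y=u/p$ on $H$, and $y(a)=0$ if $a\notin H$. Set $y(a-)=0$. In each gap, continue $y$ from the left endpoint by the linear equation

$$\dot y=\epsilon w\,(u-py).\tag{3.6}$$

Explicitly, with $h=h(t)$ and $\epsilon=\epsilon(t)$,

$$y(t)=e^{-\epsilon\int_h^tpw}\,y(h)+\epsilon\int_h^te^{-\epsilon\int_\xi^tpw}\,u(\xi)w(\xi)\,d\xi.\tag{3.7}$$

**LEMMA 3.** *The function $y$ is right-continuous and has bounded variation.*

*Proof.* By (3.7), $y$ is bounded. Hence $\Gamma(t)=\int_a^t\epsilon w(u-py)$ is absolutely continuous, and

$$y(t)=y(h(t))+\Gamma(t)-\Gamma(h(t)).$$

The function $h$ is monotone and right-continuous, and the restriction of $y$ to $H\cup\{a\}$ is continuous. It remains only to bound the variation of $u_i/p$ on $H$.

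Consider the points of $H$ in an interval where $\epsilon$ is constant. There $p$ has one sign. By Lemma 1(c), $u_i/p-\lambda$ changes sign at most $n$ times on these points, for every $\lambda\in\mathbf R$. The variation of a finite real sequence is the integral over $\lambda$ of the number of its crossings of the level $\lambda$. So the variation on this part of $H$ is at most $2n\max_H|u_i/p|$. There are at most $k+1$ such parts. ∎

We can now state the main result.

**THEOREM 2.** *Let $u_0,\dots,u_n$ be a WT-system on $[a,b]$. Let $H_\pm$ be disjoint compact subsets of $[a,b]$, let $w\ge0$ be integrable, and let $p\in\Omega$. With $y$ given by (3.7), define $B(p)=(b_{ij})_{i,j=0}^n$ by*

$$b_{ij}=\int_{(a,b]}\big(y_i(t-)\,dy_j(t)-y_j(t-)\,dy_i(t)\big),$$

*where subscripts denote components of $y$. Put*

$$d_i=y(z_i-)-y(z_i)\quad(1\le i\le k),\qquad d_{k+1}=y(b),$$

*and choose $r\in\{k,k+1\}$ with $n+1+r$ even. Then*

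$$\int_Ze^{-\langle c,p\rangle}\,dc=\exp\Big(-\int_{\{\epsilon=-1\}}pw\,dt\Big)\,\operatorname{Pf}\big(B(p);d_1,\dots,d_r\big).\tag{3.8}$$

*Proof.* We construct finite lists for which the recursion (3.3) reproduces $y$ exactly at the nodes of a partition.

Take a partition $a=t_0<\dots<t_m=b$ that contains all the $z_i$ and has the following property:

$$(t_{j-1},t_j)\cap H\ne\emptyset\ \Longrightarrow\ t_j\in H.\tag{3.9}$$

Any partition acquires this property if we add the largest point of $H$ in each closed cell that meets $H$. We may therefore let the mesh tend to zero. If both $H_\pm$ are nonempty, we keep the mesh smaller than their distance.

Form a list by reading nodes and cells from left to right. A node $t_j\in H_\pm$ contributes the vector $u(t_j)$ with the interval $\pm[0,\infty)$. Other nodes contribute nothing. On the cell $(t_{j-1},t_j)$ the sign $\epsilon$ is constant. This cell contributes, with the interval $[0,1]$, the vector

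$$V_j=\frac1{\phi(\epsilon P_j)}\int_{t_{j-1}}^{t_j}e^{-\epsilon\int_\xi^{t_j}pw}\,u(\xi)w(\xi)\,d\xi,\qquad P_j=\int_{t_{j-1}}^{t_j}pw.$$

These vectors are nonnegative combinations of values of $u$ on consecutive sets. By multilinearity of the determinant, the list is nonnegative. It satisfies (2.3) because $p\in\Omega$.

Direct integration gives $\langle V_j,p\rangle=P_j$. By (3.9), every $h(t_j)$ is a node, so the signs in (3.3) agree with the function $\epsilon$. Consequently, the step of (3.3) belonging to a cell is exactly the solution operator of (3.6) across that cell.

Let $\tilde y_j$ be the image of $y(t_{j-1})$ under this step. If the open cell misses $H$, then $\tilde y_j=y(t_j-)$. If $t_j\notin H$, then (3.9) gives $\tilde y_j=y(t_j)$. If $t_j\in H$, the next step replaces $\tilde y_j$ by $y(t_j)$. Thus, up to repetitions, (3.3) produces the sequence

$$0,\ y(t_0),\ \tilde y_1,\ y(t_1),\ \dots,\ \tilde y_m,\ y(t_m).$$

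The discrete sign changes occur at the nodes $z_i$. The open cell preceding $z_i$ misses $H$, since a point of $H$ in it would have the sign opposite to that of $z_i$ and would be too close to $z_i$. Hence the vectors $d_i$ of Proposition 1 are exactly those of the theorem. Also $\gamma=\int_{\{\epsilon=-1\}}pw$.

The two-form of Proposition 1 is

$$\sum_jy(t_{j-1})\wedge\big(y(t_j)-y(t_{j-1})\big)+\sum_j\big(\tilde y_j-y(t_{j-1})\big)\wedge\big(y(t_j)-y(t_{j-1})\big).$$

By Lemma 3 and dominated convergence, the first sum tends to $\int_{(a,b]}y(t-)\wedge dy(t)=B(p)$. We have $|\tilde y_j-y(t_{j-1})|\le M\int_{t_{j-1}}^{t_j}w$, with $M$ independent of the partition. Since $y$ has bounded variation, the second sum tends to zero. So the right side in Proposition 1 tends to the right side of (3.8).

It remains to compare the left sides. By (3.9), the nodes lying in $H_\pm$ converge to $H_\pm$ in the Hausdorff metric. Continuity of $u$ gives, uniformly in $j$ and in $0\le\theta\le1$,

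$$V_j=(u(t_j)+o(1))\int_{t_{j-1}}^{t_j}w,\qquad \int_{t_{j-1}}^{t_j}\theta uw=(\theta_ju(t_j)+o(1))\int_{t_{j-1}}^{t_j}w.$$

Here $\theta_j$ is the $w$-average of $\theta$ on the cell, and it can take any value in $[0,1]$. Hence $\sum_j[0,1]V_j$ converges to the first summand of (2.1). By Lemma 2, the integrals over $TX$ tend to $L(p)$. ∎

**THEOREM 3.** *Let the system and the data be as in Theorem 2, with $\Omega\neq\emptyset$. Suppose that no nonzero polynomial vanishes both on $H$ and almost everywhere on $\{w>0\}$. Let $L$ be given by the right side of (3.8).*

(a) *If $w=0$, then*

$$F_K(p)=\operatorname{Pf}(B(p);d_1,\dots,d_r),\qquad p\in\Omega,$$

*and $\ln F_K$ is a self-concordant barrier for $K$ with parameter $n+1$.*

(b) *For general $w$,*

$$F_C(p,s)=\int_0^\infty\tau^{n+1}e^{-\tau s}L(\tau p)\,d\tau,\qquad p\in\Omega,\quad s>\int_a^b p_-w,$$

*and $\ln F_C$ is a self-concordant barrier for $C$ with parameter $n+2$.*

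*Proof.* The additional assumption says that $Z$ has an interior point. Hence $C$ is pointed, and so is $K$ when $w=0$. If $w=0$, then $Z$ is a closed cone and $K^*=Z$.

In general, (2.2) shows that $C^*$ is the closure of the convex set $\{(\tau c,\tau):\tau>0,\ c\in Z\}$. Taking the closure adds only a null set. The substitution $(c,\tau)\mapsto(\tau c,\tau)$ has Jacobian $\tau^{n+1}$, which gives (b). The assertions about barriers follow from the result of [3] quoted after (1.1). ∎

Two special cases deserve to be written out. First let $H_+=[a,b]$ and $w=0$. Then $y=u/p$ and $k=0$. If $u\in C^1$, then

$$b_{ij}=\int_a^b\frac{u_iu_j'-u_ju_i'}{p^2}\,dt.$$

For odd $n$ we recover Theorem 4 of [5]. For even $n$, the identity $\langle p,y\rangle=1$ gives $Bp=y(a)-y(b)$. A congruence of determinant one therefore replaces the border $y(b)$ by $u(a)/p(a)$. When $u(a)=e_0$, expansion along this border gives Theorems 5 and 6 of [5].

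Next let $H=\emptyset$, as in Example 3. Then $L(p)$ is $\operatorname{Pf}B(p)$ for odd $n$ and $\operatorname{Pf}(B(p);y(b))$ for even $n$, where

$$b_{ij}=\iint_{a<\xi<t<b}\big(u_i(\xi)u_j(t)-u_j(\xi)u_i(t)\big)\,e^{-\int_\xi^tpw}\,w(\xi)w(t)\,d\xi\,dt.\tag{3.10}$$

## 4. Optimality of the barrier parameter

We use the following lower bound [13, Theorem 4.3.1]. Let $\bar x$ be an interior point of a closed convex set $Q$, and let $x_1,\dots,x_l$ be recession directions of $Q$. Suppose that positive numbers $\alpha_i,\beta_i$ satisfy

$$\bar x-\beta_ix_i\notin\operatorname{int}Q\quad(1\le i\le l),\qquad \bar x-\sum\alpha_ix_i\in Q.$$

Then every self-concordant barrier for $Q$ has parameter at least $\sum\alpha_i/\beta_i$.

**THEOREM 4.** *Let $u_0,\dots,u_n$ be an ET-system and let $\Omega\ne\emptyset$. Suppose that $a$ is an accumulation point of $H\cup\operatorname{supp}(w\,dt)$. Then every self-concordant barrier for $C$ has parameter at least $n+2$. If $w=0$, every self-concordant barrier for $K$ has parameter at least $n+1$. Thus the barriers of Theorem 3 have optimal parameter.*

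*Proof.* The map $(p,s)\mapsto(-p,s+\int pw)$ carries $C$ onto the cone with $H_+$ and $H_-$ interchanged. We may therefore assume that the leftmost point of $H$, if any, belongs to $H_+$. Then $a<z_1<\dots<z_k\le b$, and $k\le n$ by Lemma 1(c).

Put $z_0=a$. Choose $z_i'\in(z_{i-1},z_i)$ so that $[z_i',z_i)$ misses $H$. Let $U=(a,z_1)$, or $U=(a,b)$ if $k=0$.

In an ET-system, any $n$ points, counted with multiplicity, are the exact zeros of some polynomial. We normalize such polynomials to be positive immediately to the right of $a$, and use two families of them.

* For $0\le j\le n-k$, let $f_j$ have the zeros $z_1,\dots,z_k$, a zero of multiplicity $j$ at $a$, and its remaining zeros at $b$. Then $\epsilon f_j\ge0$ on $[a,b]$ and $f_j>0$ on $U$. Moreover, $f_l(t)/f_j(t)\to0$ as $t\downarrow a$ whenever $l>j$.
* For $1\le i\le k$, let $g_i$ have the zeros $z_i'$ and $z_l$ for $l\ne i$, and a zero of multiplicity $n-k$ at $a$. Then $\epsilon g_i\ge0$ outside $(z_i',z_i)$, and $\epsilon(z_i)g_i(z_i)>0$.

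All these polynomials belong to $K$. For $p\in K$, write $\hat p=(p,\int p_-w)\in C$.

Fix $\eta>0$. We choose numbers $\lambda_j>0$ and points $t_j\in U\cap(H\cup\operatorname{supp}(w\,dt))$ such that

$$\lambda_lf_l(t_j)<\eta\,\lambda_jf_j(t_j)\qquad(l\ne j).\tag{4.1}$$

Proceed in the order $j=n-k,\dots,0$. At step $j$, first take $\lambda_j$ so small that $\lambda_jf_j(t_l)<\eta\lambda_lf_l(t_l)$ for all $l>j$. Then take $t_j$ so close to $a$ that (4.1) holds for all $l>j$.

If $t_j\in H$, let $\sigma_j$ be the unit mass at $t_j$. Otherwise, let $\sigma_j$ be the restriction of $w\,dt$ to a neighbourhood of $t_j$ in $U$ on which the inequalities (4.1) persist. The linear functionals

$$\ell_i(p,s)=\epsilon(z_i)p(z_i),\qquad \ell(p,s)=s+\int_{\{\epsilon=-1\}}pw,\qquad \ell^{\,j}(p,s)=\ell(p,s)+\int p\,d\sigma_j$$

are nonnegative on $C$. The functional $\ell$ vanishes on every $\hat f_j$. The functional $\ell_i$ vanishes on every $\hat f_j$, on $(0,1)$, and on $\hat g_l$ for $l\ne i$.

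Pair the $n+2$ vectors $\lambda_j\hat f_j$, $\delta(0,1)$, $\delta^2\hat g_i$ with the functionals $\ell^{\,j}$, $\ell$, $\ell_i$, respectively. Rename these pairs $(x_i,\mu_i)$ for $1\le i\le n+2$. For sufficiently small $\delta>0$, the vanishing properties and (4.1) give

$$\mu_i(x_i)>0,\qquad \mu_i(x_l)\le\eta\,\mu_i(x_i)\quad(l\ne i).$$

Take $x_0\in\operatorname{int}C$ so small that the last inequality also holds for $l=0$. Put

$$\bar x=x_0+\sum_{i\ge1}x_i,\qquad \alpha_i=1,\qquad \beta_i=\frac{\mu_i(\bar x)}{\mu_i(x_i)}\le1+(n+2)\eta.$$

Since $\mu_i(\bar x-\beta_ix_i)=0$, the point $\bar x-\beta_ix_i$ is not interior to $C$. The quoted bound shows that every barrier has parameter at least $(n+2)/(1+(n+2)\eta)$. Let $\eta\to0$.

If $w=0$, then $C=K\times[0,\infty)$. Adding $-\ln s$ to a barrier for $K$ raises its parameter by one, which proves the second assertion. ∎

**REMARK 1.** Theorem 4 does not extend to periodic systems. Nonnegative trigonometric polynomials of degree $d$ form a cone of dimension $2d+1$ with a barrier of parameter $d+1$ [12].

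**REMARK 2.** The sign condition in Definition 1 is necessary for (3.8) to hold for all data. Take any continuous $u$, and let $H=\emptyset$, $w=1$, $p=0$. By (3.10) and de Bruijn's formula [2], the right side of (3.8) is the integral of $\det(u(t_0),\dots,u(t_n))$ over $t_0<\dots<t_n$. By the volume formula for zonoids [15, §5.3], the left side is the integral of the absolute value of this determinant. The two agree only if the determinant is nonnegative.

**REMARK 3.** Any finite Borel measure $\mu$ may replace $w\,dt$ in Theorems 2 and 3, after a change of parameter. Put

$$\psi(x)=\min\{t\in[a,b]:\ t+\mu([a,t])\ge x\},\qquad a\le x\le b+\mu([a,b]).$$

This map is nondecreasing and $1$-Lipschitz, and it sends $(1-\psi')\,dx$ to $\mu$. Apply the theorems to $u\circ\psi$, $\psi^{-1}(H_\pm)$ and $w=1-\psi'$. For finitely many points, Proposition 1 applies directly. It replaces the $\binom mN$ terms of (3.4) by $O(mN^2)$ operations and one Pfaffian.

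**REMARK 4.** In Example 3, the Legendre transform of $p\mapsto\ln L(-p)$ is the entropic barrier of the Markov moment body $Z$. It is self-concordant with parameter $n+1$ [3, 4]. Formula (3.10) thus also expresses this barrier as the Legendre transform of the logarithm of a Pfaffian.
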